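# A Short Proof of Convergence for Cyclic Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Cyclic Hierarchical Federated Learning (CHFL), $M$ edge servers pass one model around a ring. Each server trains it for $R$ edge rounds with $N$ clients, and each client takes $K$ local steps per edge round. We give a short, self-contained proof of the convergence theorem of *On the Convergence of Cyclic Hierarchical Federated Learning with Heterogeneous Data*. One drift lemma serves the strongly convex, general convex and non-convex cases. We keep the original learning-rate range, no constant increases, and the heterogeneity terms become smaller. The theorem as printed is false in three respects: the scaling of the edge update, one denominator, and the use of the last iterate. We give a counterexample for each and prove the corrected theorem, which is the statement that the original appendix argues for.

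## 1 Introduction

Federated Learning (FL) (McMahan et al., 2017) trains a model on data that stay with the clients. Hierarchical FL (HFL) groups the clients under edge servers, and CHFL lets those servers train in turn. The paper CHFL (2026), called *the source* below, bounds the error of this method after $T$ global rounds. Its Theorem 4.1 yields the rate $\tilde{\mathcal O}(1/(MNRKT))$ for strongly convex objectives and $\mathcal O(1/\sqrt{MNRKT})$ for general convex and non-convex ones.

Most of the source's proof controls *drift*, the distance between a client's iterate and the model at the start of the global round. It does so twice, splitting gradients into seven terms in the convex cases and five in the non-convex case, and evaluating sums over four indices. Our contributions are as follows.

- **We prove all three cases from one lemma.** Every client iterate is the starting model minus a weighted sum of gradients. We freeze these gradients at an *anchor*, which is the minimizer in the convex cases and the current model in the non-convex case. The frozen sum has three orthogonal parts. What remains is bounded using only the largest weight and the total weight. The whole proof is Appendices A.1–A.3.
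- **We recover the source's bounds after three corrections** (Corollary 4.2). Section 5 shows that each correction is necessary, even when the other two are made.
- **We cover the pseudocode and the last iterate.** The same proof handles the edge update printed in the source's algorithm. A short addition bounds the last iterate, with a logarithmic loss for small learning rates.

**Table 1: Ingredients of the proofs.**

| Work | Setting | Drift estimates | Other lemmas |
|---|---|---|---|
| Li & Lyu (2023) | $N=R=1$ | separate for convex and non-convex | a sampling formula for partial blocks, two recursion lemmas |
| CHFL (2026) | general | separate for convex and non-convex | Lemmas 2, 4, 7, 8 of Li & Lyu |
| **This paper** | general | one | two textbook inequalities |

## 2 Related Work

### 2.1 Hierarchical Federated Learning

Liu et al. (2020) analyze HFL with a central server. Wang et al. (2022) separate heterogeneity into an inter-group and an intra-group part, and we use the same separation. Chen et al. (2020) and Yan et al. (2024) study clusters that train in sequence. Zhou et al. (2026) treat non-convex objectives for four topologies, including a ring of stars. The use of separate client and server learning rates follows Karimireddy et al. (2020).

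### 2.2 Cyclic/Sequential Federated Learning

Cho et al. (2023) analyze cyclic participation under the Polyak–Łojasiewicz condition. The closest earlier proof is that of Li & Lyu (2023) for Sequential FL, which is the case $N=R=1$ and is the template for the source.

Our convex argument borrows from the analysis of random reshuffling by Mishchenko et al. (2020). It keeps the negative gradient-difference term in a three-point inequality and uses it to absorb the drift. Writing iterates as sums of earlier gradients is familiar from perturbed-iterate analysis (Mania et al., 2017) and from the computation trees of Tyurin & Sivtsov (2025). Averaging the last half of the iterates is the suffix averaging of Rakhlin et al. (2012). What we add is a single anchored estimate that treats both levels of the hierarchy and all three objective classes.

Our last-iterate bound adapts the argument of Shamir & Zhang (2013); Attia et al. (2025) and Garrigos et al. (2025) give related results for smooth SGD. It is known that the last iterate of SGD can lose a logarithm. Grimmer & Shen (2026) find its exact worst case for smooth convex functions in high dimension. Beretta et al. (2026) give non-smooth examples in dimension one, and our third counterexample uses their rare-jump mechanism.

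## 3 Preliminary on Cyclic HFL

### 3.1 Notations

Client $j$ of edge $i$ has objective $F_{ij}:\mathbb R^d\to\mathbb R$, the mean of a loss over its finite dataset. Put
$$f_i=\frac1N\sum_{j=1}^N F_{ij},\qquad f=\frac1M\sum_{i=1}^M f_i,\qquad f^*=\inf f>-\infty,\qquad H=f(x^0)-f^*.$$
In the *convex cases*, every $F_{ij}$ is convex, and $f$ is $\mu$-strongly convex with a minimizer $x^*$. The general convex case is $\mu=0$. We write $D=\|x^0-x^*\|$.

### 3.2 Assumptions

**Assumption 3.1** (Bounded variance). *Mini-batches are drawn independently. At every point, each stochastic gradient is unbiased and its error has second moment at most $\sigma^2$.*

**Assumption 3.2** (Smoothness). *Every $\nabla F_{ij}$ is $L$-Lipschitz.*

**Assumption 3.3** (Heterogeneity). *The inequalities*
$$\frac1M\sum_i\|\nabla f_i(u)-\nabla f(u)\|^2\le\sigma_g^2,\qquad \frac1{MN}\sum_{i,j}\|\nabla F_{ij}(u)-\nabla f_i(u)\|^2\le\sigma_c^2\tag{1}$$
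*hold at $u=x^*$ in the convex cases, and at every $u$ in the non-convex case.*

The source's hypotheses imply these. In the convex cases it bounds second moments at $x^*$, which dominate the variances in (1). In the non-convex case it bounds each summand of (1). We have restored the square that is missing from its variance bound.

### 3.3 Description of Cyclic HFL

Global round $t$ starts from $x^t$ and draws a fresh uniform permutation $\pi$ of the edges. The edges $\pi(1),\dots,\pi(M)$ receive the model in turn, and each performs $R$ edge rounds. In an edge round, every client $j$ starts from the edge model $z$ and takes $K$ SGD steps of size $\eta$, using gradients $g_{j,0},\dots,g_{j,K-1}$. The edge then updates
$$z\leftarrow z-\beta\sum_{j=1}^N\sum_{k=0}^{K-1}g_{j,k}.$$
The model leaving the last edge is $x^{t+1}$.

The source uses two values of $\beta$. Its pseudocode has the *averaging rule* $\beta=\eta/N$. Its proofs (Lemmas C.1 and C.3) start from the *summation rule* $\beta=\eta$. We allow any $\beta\in[\eta/N,\eta]$ and write
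$$n=MNRK,\qquad \tilde\eta=n\eta,\qquad \gamma=n\beta\le\tilde\eta .$$

## 4 Convergence Theory

Let $\bar x^T$ be the mean of $x^{\lceil T/2\rceil},\dots,x^T$, and define
$$V=\frac{\sigma^2}{n},\qquad Q=\frac{M-1}{2M^2}\,\gamma^2\sigma_g^2+\frac{K(K-1)}{3}\,\eta^2\sigma_c^2,\qquad \mathcal E=4\gamma V+\frac32LQ .$$

**Theorem 4.1.** *Suppose that Assumptions 3.1–3.3 hold, $0<\tilde\eta\le\frac1{35L}$ and $T\ge1$.*

**Strongly convex and general convex:**
$$\mathbb Ef(\bar x^T)-f^*\le\frac{D^2}{\gamma T}\,e^{-\mu\gamma T/2}+\mathcal E.\tag{2}$$

**Non-convex:**
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2\le\frac{10H}{7\gamma T}+\frac{12}5L\gamma V+\frac94L^2Q.\tag{3}$$

To state the source's bounds, set
$$\mathcal B=\frac{27\tilde\eta\sigma^2}{n}+\frac{18L\tilde\eta^2(M^2NR^2+NR^2+1)\sigma_c^2}{M^2N^2R^2}+\frac{53L\tilde\eta^2\sigma_g^2}{M},$$
$$q_\sigma=\frac{2R+3(R-1)(M-1)NK+3(M-1)(K-1)+\frac{2(K-1)}{RN}+3(K-1)}{6M}+\frac{RNK(M-1)}3 .$$

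**Corollary 4.2** (The source's Theorem 4.1, corrected). *Under the hypotheses of Theorem 4.1, the summation rule satisfies the following bounds.*

**Strongly convex:** *if $\tilde\eta\ge\frac1{\mu T}$, then*
$$\mathbb Ef(\bar x^T)-f^*\le5\mu D^2e^{-\mu\tilde\eta T/2}+\mathcal B.\tag{4}$$

**General convex:**
$$\mathbb Ef(\bar x^T)-f^*\le\frac{10D^2}{3\tilde\eta T}+\mathcal B.\tag{5}$$

**Non-convex:**
$$\min_{0\le t\le T}\mathbb E\|\nabla f(x^t)\|^2\le\frac{2H}{\tilde\eta T}+\frac{12L\tilde\eta\sigma^2}{5n}+\frac{2L^2q_\sigma}{n}(\sigma_g^2+\sigma_c^2)\tilde\eta^2.\tag{6}$$

*The averaging rule satisfies the same bounds, with $\tilde\eta/N$ replacing $\tilde\eta$ in the first term of each and in the condition $\tilde\eta\ge1/(\mu T)$.*

This differs from the printed theorem in three places. In each, we follow the source's own appendix.

- **(C1) Edge update.** The printed theorem refers to the averaging rule, but its optimization terms are those of the summation rule.
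- **(C2) Denominator.** The printed $\sigma_c^2$ term of $\mathcal B$ has denominator $M^2N^2K^2$. The appendix derives $M^2N^2R^2$.
- **(C3) Output.** The printed convex bounds concern $x^T$. The appendix ends by applying lemmas of Li & Lyu that bound a weighted average. Remark A.2 shows that (4) and (5) also hold for that average.

### 4.1 Convergence Rate

Take the summation rule and put $\zeta^2=\sigma_g^2/M+\sigma_c^2/(MNR)^2$, so that $Q\le\tilde\eta^2\zeta^2$. With
$$\tilde\eta=\min\Big\{\frac1{35L},\ \frac D{\sqrt{VT}},\ \Big(\frac{D^2}{L\zeta^2T}\Big)^{1/3}\Big\},$$
bound (2) becomes
$$\mathcal O\Big(\frac{\sigma D}{\sqrt{nT}}+\frac{(L\zeta^2D^4)^{1/3}}{T^{2/3}}+\frac{LD^2}T\Big).$$
The non-convex rate follows from (3) by replacing $D^2$ with $H/L$ and multiplying the result by $L$. If $\mu>0$ and $T\ge35L/\mu$, the choice $\tilde\eta=\min\{\frac1{35L},\frac{4\ln(nT)}{\mu T}\}$ gives
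$$\tilde{\mathcal O}\Big(\frac{\sigma^2}{\mu nT}+\frac{L\zeta^2}{\mu^2T^2}+\frac{\mu D^2}{(nT)^2}+\mu D^2e^{-\mu T/(70L)}\Big).$$
The leading terms are the rates announced in the source.

### 4.2 Effect of Data Heterogeneity

Intra-edge differences cancel in every completed edge round, so only a client's current local steps contribute to the $\sigma_c^2$ term. In the convex cases this lowers the coefficient of $L\tilde\eta^2\sigma_c^2$ from order $1/N$ to order $1/(MNR)^2$. The term vanishes when $K=1$. In the non-convex case, the coefficient of $L^2\tilde\eta^2\sigma_g^2$ is of order $1/M$, whereas in (6) it is at least $1/3$ for $M\ge2$.

### 4.3 The Last Iterate

**Proposition 4.3.** *In the convex cases of Theorem 4.1,*
$$\mathbb Ef(x^T)-f^*\le(eT)^{8L\gamma}\Big(\frac{D^2}{\gamma T}e^{-\mu\gamma T/2}+\frac{3+\ln T}2\,\mathcal E\Big).$$

When $8L\gamma\ln(eT)\le1$, the prefactor is at most $e$. Under the summation rule, (4) and (5) then hold for $x^T$ with $\mathcal B$ multiplied by $\mathcal O(\ln(eT))$. Section 5.3 shows that this logarithm cannot be removed.

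### 4.4 Discussion and Limitations

Like the source's main theorem, our results assume full participation. We do not treat its separate bounds for partial participation. We also do not know whether the prefactor in Proposition 4.3 is needed for larger learning rates.

## 5 Counterexamples

All three examples are one-dimensional and satisfy the source's assumptions.

### 5.1 The Edge Update

Let $M=R=K=1$, $F_{1j}(x)=x^2/2$ and $x^0=1$, with no noise. Then $L=\mu=1$ and $\sigma=\sigma_c=\sigma_g=0$. For $\tilde\eta=1/35$ and $T=1000$, the right sides of (4)–(6) are all below $0.12$.

The averaging rule gives $x^t=(1-\frac1{35N})^t$. As $N\to\infty$, the left sides tend to $\frac12$, $\frac12$ and $1$. So (C1) is necessary.

### 5.2 The Denominator

This example uses the usual bias of local steps on clients with different curvature. Let $M=R=1$ and $N=2$, with no noise, and put
$$F_{11}(x)=\tfrac12x^2+x,\qquad F_{12}(x)=\tfrac14x^2-x.$$
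Take $x^0=x^*=0$, $L=1$, $\mu=\frac12$, $\sigma_c=1$, $\sigma_g=0$, $T=70$ and $\beta=\eta=\frac1{70K}$. With the printed denominator, the right sides of (4) and (5) tend to $0$ as $K\to\infty$. However,
$$x^1=1+(1-\eta)^K-2(1-\eta/2)^K\longrightarrow(1-e^{-1/140})^2>0 .$$
The map $x^t\mapsto x^{t+1}$ is affine with slope $(1-\eta)^K+(1-\eta/2)^K-1>0$. Hence, for large $K$, we have $x^t\ge x^1$ for all $t\ge1$. Both $f(x^T)$ and $f(\bar x^T)$ therefore stay away from $f^*=0$. So (C2) is necessary.

### 5.3 The Output

Let $M=N=R=K=1$ and $\eta=1$, so that CHFL is plain SGD. Fix integers $s_0\ge35$ and $T\ge2s_0$. Put $\mu=1/T$, $f(0)=0$ and
$$f'(x)=\mu x+\operatorname{clip}_{[-1,1]}\big(x/(2s_0)\big).$$
Then $f$ is $\mu$-strongly convex and $L$-smooth with $L=1/s_0$, and $f(x)\ge\max\{0,|x|-s_0\}$. From $x^0=1$, the noiseless iterates $z_t=(1-\mu-\frac1{2s_0})^t$ are distinct points of $(0,1]$.

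For $s_0\le s\le T$, let $Z_s$ take each of the values $\pm12s$ with probability $1/(2s^2)$, and the value $0$ otherwise. These variables can be realized on one finite dataset with the uniform distribution. Choose continuous functions $\chi_s:\mathbb R\to[0,1]$ with disjoint supports, such that $\chi_s$ equals $1$ at $z_{T-s}$ and $0$ at the other points $z_0,\dots,z_T$. Give the data point $\omega$ the loss
$$f(x)+\sum_sZ_s(\omega)\int_0^x\chi_s .$$
The mean loss is $f$, and Assumption 3.1 holds with $\sigma^2=144$. The right sides of (4) and (5) are thus bounded independently of $T$.

Let $J_s$ be the event that the first nonzero noise occurs in the step from $x^{T-s}$. These events are disjoint, and
$$\Pr(J_s)\ge s^{-2}\Big(1-\sum_{l\ge35}l^{-2}\Big)\ge\frac1{2s^2}.$$
On $J_s$, let $\epsilon=\pm1$ be the direction of the jump, so that $\epsilon x^{T-s+1}\ge12s-1$. Each later step satisfies $\mathbb E[\epsilon x^{t+1}\mid\text{past}]\ge(1-\mu)\epsilon x^t-1$. Since $(1-\mu)^{T-1}\ge1/e$, we get $\mathbb E[\epsilon x^T\mid J_s]\ge12s/e-s\ge2s$. Therefore $\mathbb E[f(x^T)\mid J_s]\ge2s-s_0\ge s$, and
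$$\mathbb Ef(x^T)-f^*\ge\sum_{s=s_0}^T\frac1{2s}\ge\frac12\ln\frac T{s_0}.$$
Taking $s_0=35$ and $T\to\infty$ shows that (C3) is necessary. Taking $s_0=\lceil\sqrt T\rceil$ shows that the logarithm in Proposition 4.3 is needed even when $L\gamma\ln T\to0$.

## 6 Conclusion

The convergence of CHFL in all three objective classes follows from one estimate of the drift around an anchor. The estimate gives the source's theorem, with three necessary corrections and with smaller heterogeneity terms.

## References

- A. Attia, M. Schliserman, U. Sherman, T. Koren (2025). Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274.
- G. Beretta, T. Cesari, R. Colomboni, A. Paudice (2026). New bounds for the last iterate of the stochastic subgradient method. arXiv:2606.24879.
- C. Chen, Z. Chen, Y. Zhou, B. Kailkhura (2020). FedCluster: Boosting the convergence of federated learning via cluster-cycling. arXiv:2009.10748.
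- CHFL (2026). On the convergence of cyclic hierarchical federated learning with heterogeneous data. A version appears in IJCNN 2026; our numbering and comments refer only to the manuscript with Appendices A–C.
- Y. J. Cho et al. (2023). On the convergence of federated averaging with cyclic client participation. arXiv:2302.03109.
- G. Garrigos, D. Cortild, L. Ketels, J. Peypouquet (2025). Last-iterate complexity of SGD for convex and smooth stochastic problems. arXiv:2507.14122.
- B. Grimmer, Q. Shen (2026). Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048.
- S. P. Karimireddy et al. (2020). SCAFFOLD: Stochastic controlled averaging for federated learning. ICML.
- Y. Li, X. Lyu (2023). Convergence analysis of sequential federated learning on heterogeneous data. NeurIPS; arXiv:2311.03154.
- L. Liu, J. Zhang, S. Song, K. B. Letaief (2020). Client-edge-cloud hierarchical federated learning. arXiv:1905.06641.
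- H. Mania et al. (2017). Perturbed iterate analysis for asynchronous stochastic optimization. SIAM J. Optim.
- B. McMahan et al. (2017). Communication-efficient learning of deep networks from decentralized data. AISTATS.
- K. Mishchenko, A. Khaled, P. Richtárik (2020). Random reshuffling: Simple analysis with vast improvements. NeurIPS; arXiv:2006.05988.
- Y. Nesterov (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- A. Rakhlin, O. Shamir, K. Sridharan (2012). Making gradient descent optimal for strongly convex stochastic optimization. ICML.
- O. Shamir, T. Zhang (2013). Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. ICML.
- A. Tyurin, D. Sivtsov (2025). Birch SGD: A tree graph framework for local and asynchronous SGD methods. arXiv:2505.09218.
- J. Wang, S. Wang, R.-R. Chen, M. Ji (2022). Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD. AAAI.
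- X. Yan et al. (2024). Sequential federated learning in hierarchical architecture on non-IID datasets. arXiv:2408.09762.
- Z. Zhou, Y. Li, X. Lyu (2026). Unified analyses for hierarchical federated learning: Topology selection under data heterogeneity. ICLR.

## A Proofs

We use two textbook inequalities (Nesterov, 2004, Lemma 1.2.3 and Theorem 2.1.5). For an $L$-smooth $F$,
$$F(x)\le F(y)+\langle\nabla F(y),x-y\rangle+\tfrac L2\|x-y\|^2.\tag{7}$$
If $F$ is also convex, then
$$F(z)\ge F(y)+\langle\nabla F(y),z-y\rangle+\tfrac1{2L}\|\nabla F(y)-\nabla F(z)\|^2.\tag{8}$$

### A.1 One Global Round

Condition on everything before round $t$, and write $x=x^t$ and $x^+=x^{t+1}$. Label the $n$ gradient evaluations of the round by $a=(m,r,j,k)$. Here $1\le m\le M$ is the position of the edge, $0\le r<R$ is the edge round, $j$ is the client, and $0\le k<K$ is the local step.

Evaluation $a$ queries $F_a=F_{\pi(m)j}$ at a point $y_a$ and returns $g_a=\nabla F_a(y_a)+\xi_a$. Given $\pi$, the errors $\xi_a$ are martingale differences in lexicographic order, so they have mean zero and are orthogonal. The algorithm reads
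$$x^+=x-\beta\sum_bg_b,\qquad y_a=x-\sum_bw_{ab}\,g_b,$$
where

- $w_{ab}=\beta$ if $b$ belongs to an edge round completed before that of $a$;
- $w_{ab}=\eta$ if $b$ is an earlier step of the same client in the same edge round;
- $w_{ab}=0$ otherwise.

These weights are deterministic and at most $\eta$. Since $\eta\le N\beta$, they satisfy $\sum_bw_{ab}\le(n-NK)\beta+K\eta\le\gamma$.

From now on, **$a$ is an independent uniformly random label, and $\mathbb E$ also averages over it.** Thus $\mathbb EF_a(z)=f(z)$ for fixed $z$, and $\mathbb E[x^+-x]=-\gamma\,\mathbb E\nabla F_a(y_a)$. All moments below are finite because the datasets are finite.

**Lemma A.1** (Drift). *Let the anchor $u$ be determined before the round and satisfy (1). Put $p=\nabla f(u)$, $d_a=\nabla F_a(y_a)-\nabla F_a(u)$ and $\delta^2=\mathbb E\|d_a\|^2$. Then*
$$\mathbb E\|x^+-x\|^2\le3\gamma^2\big(\|p\|^2+\delta^2+V\big),\tag{9}$$
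$$\mathbb E\|y_a-x\|^2\le\tfrac32\big(\gamma^2\|p\|^2+Q\big)+6\gamma\tilde\eta\,(\delta^2+V).\tag{10}$$

*Proof.* Split $g_b=\nabla F_b(u)+d_b+\xi_b$. For deterministic weights $w_b\in[0,w]$ with sum at most $\gamma$, Cauchy–Schwarz and orthogonality give
$$\mathbb E\Big\|\sum_bw_bd_b\Big\|^2\le\gamma\sum_bw_b\,\mathbb E\|d_b\|^2\le\gamma nw\,\delta^2,\qquad \mathbb E\Big\|\sum_bw_b\xi_b\Big\|^2\le\sigma^2\sum_bw_b^2\le\gamma nw\,V.\tag{11}$$
Taking $w_b=w=\beta$ proves (9), because $\beta\sum_b\nabla F_b(u)=\gamma p$.

For (10), put
$$v_l=\nabla f_{\pi(l)}(u)-p,\qquad S_m=v_1+\dots+v_m,\qquad e_a=\nabla F_a(u)-\nabla f_{\pi(m)}(u).$$
Consider the frozen sum $\sum_bw_{ab}\nabla F_b(u)$. Each completed edge round at position $l$ contributes $\frac\gamma{MR}(p+v_l)$, and the client's own steps contribute $k\eta(p+v_m+e_a)$. With $\theta=\frac1R\big(r+\frac{k\eta}{NK\beta}\big)\in[0,1]$, this gives
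$$\sum_bw_{ab}\nabla F_b(u)=\frac{\gamma(m-1+\theta)}M\,p+\frac\gamma M\big((1-\theta)S_{m-1}+\theta S_m\big)+k\eta\,e_a .$$
The three terms are orthogonal in mean square. Indeed, only the third involves $j$, and it averages to zero over $j$. The second averages to zero over $\pi$, which the first does not involve.

The first term has norm at most $\gamma\|p\|$. The third has mean square at most $\eta^2\sigma_c^2\,\mathbb Ek^2\le\frac{K(K-1)}3\eta^2\sigma_c^2$.

For the second term, $S_0=S_M=0$ gives $\mathbb E\|S_m\|^2=\mathbb E\|S_{m-1}\|^2$. The $v_l$ are exchangeable and sum to zero, so $\mathbb E\langle v_l,v_{l'}\rangle\le0$ for $l\ne l'$. Since $\theta$ is independent of $(m,\pi)$, convexity yields
$$\mathbb E\|(1-\theta)S_{m-1}+\theta S_m\|^2\le\mathbb E\|S_{m-1}\|^2\le\mathbb E[m-1]\,\sigma_g^2=\tfrac{M-1}2\sigma_g^2 .$$

The frozen sum therefore has mean square at most $\gamma^2\|p\|^2+Q$. Now (10) follows from (11) with $w=\eta$ and the inequality $\|A+B+C\|^2\le\frac32\|A\|^2+6\|B\|^2+6\|C\|^2$, which holds because $\frac23+\frac16+\frac16=1$. ∎

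### A.2 Strongly Convex and General Convex

Take $u=x^*$, so that $p=0$. Apply (7) and (8) to $F_a$ with $y=y_a$ and $z=x^*$, subtract, and average:
$$2\,\mathbb E\langle\nabla F_a(y_a),x-x^*\rangle\ge2\big(f(x)-f^*\big)-L\,\mathbb E\|y_a-x\|^2+\delta^2/L .$$
Expand the square and use Lemma A.1, noting that $3+6L\tilde\eta\le4$:
$$\begin{aligned}\mathbb E\|x^+-x^*\|^2&=\|x-x^*\|^2-2\gamma\,\mathbb E\langle\nabla F_a(y_a),x-x^*\rangle+\mathbb E\|x^+-x\|^2\\&\le\|x-x^*\|^2-2\gamma\big(f(x)-f^*\big)+\gamma\big(\mathcal E+4\gamma\delta^2-\delta^2/L\big).\end{aligned}\tag{12}$$
The $\delta^2$ terms can be dropped because $4\gamma\le1/L$. With the unconditional expectations $P_t=\mathbb E\|x^t-x^*\|^2$ and $\Delta_t=\mathbb Ef(x^t)-f^*$, we obtain
$$P_{t+1}\le P_t-2\gamma\Delta_t+\gamma\mathcal E.\tag{13}$$

Let $s=\lceil T/2\rceil$ and $\tau=T-s+1$, so that $\tau\ge s\ge T/2$. On the first $s$ rounds, use $2\Delta_t\ge\mu P_t$ in (13) to get $P_s\le e^{-\mu\gamma T/2}D^2+s\gamma\mathcal E$. Then sum (13) over $t=s,\dots,T$, where $x^{T+1}$ is needed only for the analysis:
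$$\frac1\tau\sum_{t=s}^T\Delta_t\le\frac{P_s}{2\gamma\tau}+\frac{\mathcal E}2\le\frac{D^2}{\gamma T}e^{-\mu\gamma T/2}+\mathcal E.\tag{14}$$
Jensen's inequality gives (2). ∎

### A.3 Non-convex Case

Take $u=x$, so that $p=\nabla f(x)$ and $\mathbb E[x^+-x]=-\gamma(p+\mathbb Ed_a)$. Apply (7) to $f$, then use (9), the inequality $-\langle p,\mathbb Ed_a\rangle\le\frac14\|p\|^2+\delta^2$, and $L\gamma\le\frac1{35}$:
$$\frac{\mathbb Ef(x^+)-f(x)}\gamma\le-\tfrac34\|p\|^2+\delta^2+\tfrac32L\gamma\big(\|p\|^2+\delta^2+V\big)\le-\tfrac{99}{140}\|p\|^2+\tfrac{73}{70}\delta^2+\tfrac32L\gamma V .$$
Smoothness gives $\delta^2\le L^2\,\mathbb E\|y_a-x\|^2$, so (10) implies
$$\big(1-\tfrac6{1225}\big)\delta^2\le\tfrac3{2450}\|p\|^2+\tfrac32L^2Q+\tfrac6{35}L\gamma V .$$
Multiplying by $\frac{21}{20}$ gives $\frac{73}{70}\delta^2\le\frac1{140}\|p\|^2+\frac{63}{40}L^2Q+\frac9{50}L\gamma V$. Hence
$$\frac{\mathbb Ef(x^+)-f(x)}\gamma\le\frac7{10}\Big(-\|\nabla f(x)\|^2+\frac{12}5L\gamma V+\frac94L^2Q\Big).$$
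Taking full expectations and summing over $t<T$ gives (3). This completes the proof of Theorem 4.1. ∎

### A.4 Proof of Corollary 4.2

Since $\gamma\le\tilde\eta$ and $K\eta=\tilde\eta/(MNR)$,
$$\mathcal E\le\frac{4\tilde\eta\sigma^2}n+\frac{L\tilde\eta^2\sigma_c^2}{2M^2N^2R^2}+\frac{3L\tilde\eta^2\sigma_g^2}{4M}\le\mathcal B .$$
Thus (2) gives (5). It also gives (4), because $1/(\gamma T)\le\mu$ under the stated condition.

For (6), discarding nonnegative terms gives $q_\sigma\ge\frac{K-1}2+\frac{n(M-1)}{3M}$. Therefore
$$\frac94Q\le\tilde\eta^2\Big(\frac{9(M-1)}{8M^2}\sigma_g^2+\frac{3K(K-1)}{4n^2}\sigma_c^2\Big)\le\tilde\eta^2\Big(\frac{2(M-1)}{3M}\sigma_g^2+\frac{K-1}n\sigma_c^2\Big)\le\frac{2q_\sigma}n(\sigma_g^2+\sigma_c^2)\tilde\eta^2 ,$$
and (3) gives (6). The optimization terms contain $\gamma$, which equals $\tilde\eta$ for the summation rule and $\tilde\eta/N$ for the averaging rule. ∎

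**Remark A.2** (The weighted average). Put $\rho=1-\mu\gamma/2$ and $W=\sum_{t=0}^T\rho^t$. By (13), $\gamma\Delta_t\le\rho P_t-P_{t+1}+\gamma\mathcal E$. Multiply by $\rho^{T-t}$ and sum over $0\le t\le T$. The average of $x^0,\dots,x^T$ with weights proportional to $\rho^{-t}$ then has expected error at most $\rho^{T+1}D^2/(\gamma W)+\mathcal E$. If $\mu=0$, then $W=T+1$. If $\mu\gamma T\ge1$, then $\gamma W=\frac2\mu(1-\rho^{T+1})\ge\frac1{2\mu}$. So (4) and (5) hold for this average too.

### A.5 Proof of Proposition 4.3

Keep the anchor $u=x^*$, but repeat the derivation of (12) with a comparison point $z$ determined before the round. The term $-\delta^2/L$ becomes $-\delta_z^2/L$, where $\delta_z^2=\mathbb E\|\nabla F_a(y_a)-\nabla F_a(z)\|^2$. Averaging (8) with $y=x^*$ gives $\mathbb E\|\nabla F_a(z)-\nabla F_a(x^*)\|^2\le2L(f(z)-f^*)$, so $\delta^2\le2\delta_z^2+4L(f(z)-f^*)$. With $c=8L\gamma\le1$, we obtain
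$$\mathbb E\|x^+-z\|^2\le\|x-z\|^2-2\gamma\big(f(x)-f(z)\big)+\gamma\mathcal E+2\gamma c\big(f(z)-f^*\big).$$

Let $A_l$ be the mean of $\Delta_{T-l},\dots,\Delta_T$. Taking $z=x^{T-l}$ and summing over $t=T-l,\dots,T$ gives $A_l\le(1+c)\Delta_{T-l}+\mathcal E/2$. Hence $\Delta_{T-l}\ge(1-c)A_l-\mathcal E/2$, and for $l\ge1$,
$$A_{l-1}=\frac{(l+1)A_l-\Delta_{T-l}}l\le e^{c/l}A_l+\frac{\mathcal E}{2l}.$$
Iterate over $1\le l\le\lfloor T/2\rfloor$, and put $h=\sum_{l\le T/2}1/l\le1+\ln T$. Then
$$\Delta_T=A_0\le e^{ch}\big(A_{\lfloor T/2\rfloor}+h\mathcal E/2\big).$$
Finally, $A_{\lfloor T/2\rfloor}$ is the left side of (14). ∎
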